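# How Much Independence Rules Out Pseudo-independence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pseudo-independent (PI) model can pass every independence test on $k$ variables and still be collectively dependent. We ask how large $k$ must be before such a model is forced to be close, in total variation, to the product of its marginals. We show that there is a sharp threshold for arbitrary discrete marginals. If $q_i$ is the largest marginal probability of the $i$th of $n$ variables, the threshold is
$$k^*=n-\sum_i q_i\max(2q_i-1,\,0).$$
For binary variables that equal 1 with probability $p\le 1/2$, this is $p(3-2p)n$. For rare events it is asymptotically three times their expected number.

We then determine the transition itself. Under a mild condition on binary marginals, the largest possible distance at $k=k^*+t\sigma$ converges to $\frac12\Phi(-t)$, where $\sigma$ is explicit and $\Phi$ is the normal distribution function. We also show that all dependence remaining in this window is of parity type.

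Topics: Pseudo-independent models, multi-link search, limited independence, belief networks.

## 1 Introduction

Algorithms that learn a belief network one link at a time fail on PI models [13]. Xiang [12] classified these models, showed that they include parity problems as well as models with non-uniform marginals, and proposed a multi-link search to learn them. That search has a halting difficulty [12, Section 9.3]. After it has examined every set of $k$ variables without finding dependence, a larger PI model may still be present.

With uniform binary marginals the difficulty cannot be removed. A parity problem passes all tests on $n-1$ variables and is at distance $1/2$ from independence. The learner, however, knows the marginals, and they are seldom uniform. Given the marginals, at what order can the search stop with a nearly correct model?

Earlier work on $k$-wise independence has treated related quantities. Benjamini, Gurel-Gurevich and Peled [1] bounded the probability of one tuple when the variables are identically distributed bits. Peled, Yadin and Yehudayoff [9] showed that the upper bound is nearly attained for small $k$, and Berend et al. [2] gave exact values for extreme marginals. The Poisson limit of this one-tuple problem is Selberg's model problem in sieve theory [10, 5]. The case $k=n-1$ has been studied for bits [12, 11] and for copulas [8]. Lower bounds on joint entropy are given in [6] and, for unbiased bits and $k$ linear in $n$, in [3]. To our knowledge, the order at which the *whole* distribution becomes determined has not been identified for non-uniform marginals.

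In this paper we find that order (Theorem 7), the form of the last dependence to disappear (Theorem 10), and the exact shape of the transition (Theorem 11). Our starting point, Proposition 4, is the known sieve bound. Two new ingredients are needed. One is a construction of PI models that reaches the threshold for arbitrary, unequal marginals. The other is a uniqueness argument that improves on the sieve bound inside the critical window.

## 2 Independence of order $k$

Let $N=\{X_1,\ldots,X_n\}$ be a set of variables. Each has a finite domain of at least two values and a strictly positive marginal $\mu_i$. Let $Q=\mu_1\times\cdots\times\mu_n$. A probabilistic domain model (PDM) $P$ is *$k$-wise independent* if it agrees with $Q$ on every set of at most $k$ variables. We assume $k<n$ and write
$$F(x)=P(x)/Q(x),\qquad d(P,Q)=\tfrac12E_Q|F-1|=E_Q(F-1)_+ .$$
Thus $d(P,Q)$ is the largest error made by using $Q$ for the probability of an event.

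A function has *degree* at most $k$ if it is a sum of functions of at most $k$ variables each. A PDM $P$ is $k$-wise independent iff $E_P$ and $E_Q$ agree on all such functions.

Consider the multi-link search of [12, Algorithm 1], with exact probabilities and threshold zero. Its first step completes a set of variables that are not mutually independent. With a lookahead of $k(k-1)/2$ links, it therefore returns the empty graph iff $P$ is $k$-wise independent. The following quantity is the worst error of that answer.

**Definition 1 (Hidden dependence)** *For given marginals, $\Delta_k$ is the maximum of $d(P,Q)$ over all $k$-wise independent $P$.*

A pairwise independent PDM is a partial PI model in the sense of [12] if it is *collectively dependent*. This means that $P(A|N\setminus A)\ne P(A|C)$ for every nonempty proper $A\subset N$ and every proper $C\subset N\setminus A$. Restricting Definition 1 to PI models does not change its value.

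**Proposition 2** *For $2\le k<n$, every $k$-wise independent PDM is a limit of $k$-wise independent PI models with the same marginals.*

Proof:

Choose functions $h_i(X_i)$ with mean zero and $0<|h_i|<1$. Then $P_1=Q\cdot(1+\prod_ih_i)$ is $(n-1)$-wise independent, and under $P_1$ every pair of variables is dependent given the rest. Put $P_\eta=(1-\eta)P+\eta P_1$.

Independence of a pair given the rest requires certain $2\times2$ minors of $P_\eta$ to vanish. These minors are polynomials in $\eta$, and one of them is nonzero at $\eta=1$. Hence, for all but finitely many $\eta\in(0,1]$, no pair is independent given the rest. An equality $P_\eta(A|N\setminus A)=P_\eta(A|C)$ would produce such a pair, with one member in $A$ and the other outside $A\cup C$. □

## 3 What is the critical order?

Call $X_i$ *biased* if one of its values has probability $q_i>1/2$. We label that value 0, call it the *majority value*, and put $p_i=1-q_i$. Let $B$ be the set of indices of biased variables. For a tuple $x$, let $Y(x)=\{i\in B:x_i=0\}$.

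**Definition 3 (Cost and critical order)** *The* cost *of a tuple $x$ is*
$$c(x)=\sum_{i=1}^n\min\{1,\ 2(1-\mu_i(x_i))\}=n-\sum_{i\in Y(x)}(1-2p_i).$$
*The* critical order *$k^*$ and the* width *$\sigma$ are the mean and standard deviation of the cost under $Q$:*
$$k^*=n-|B|+\sum_{i\in B}p_i(3-2p_i),\qquad \sigma^2=\sum_{i\in B}(1-2p_i)^2p_iq_i .$$

We also write $\lambda=\sum_{i\in B}p_i$, so that $\sigma^2\le\lambda\le k^*/2$. The results below make the following principle precise: $k$-wise independence fixes the probability of a tuple once $k$ exceeds its cost.

For example, take 1000 binary variables, each equal to 1 with probability $0.1$. A zero costs $0.2$ and a one costs 1. Hence $k^*=280$ and $\sigma\approx7.6$.

For $n$ binary variables with a common $p<1/2$, two other thresholds might be guessed. One can select each variable with probability $2p$, set the others to 0, and impose a parity on the selected fair bits. This hides dependence up to order about $2pn$. On the other hand, the orthogonal expansion of the parity function under $Q$ is concentrated near degree $4p(1-p)n$. The true threshold $p(3-2p)n$ lies strictly between these values.

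We call the marginals *even* if the domain of each variable outside $B$ splits into two sets of probability $1/2$. All binary marginals are even. So are marginals over any domains if every variable is biased. Put $\beta=1$ for even marginals and $\beta=2/\pi$ otherwise.

## 4 Above the critical order

Fix a $k$-wise independent $P$ and a tuple $x$. Put $Y=Y(x)$ and $k'=k-(n-|Y|)$, and suppose $k'\ge0$.

Condition on $X_i=x_i$ for all $i\notin Y$. This event has the same probability under $P$ and $Q$. For $i\in Y$, let $z_i$ be the indicator of $X_i\neq0$. Denote the conditional distributions of $z$ by $P_x$ and $Q_x$, and their ratio by $F_x$. We call $P_x$ the *local model* at $x$. It is $k'$-wise independent, $P_x(z_i=1)=p_i$ when $k'\ge1$, and $F_x(0)=F(x)$.

Let $J_i$ ($i\in B$) be auxiliary independent bits with means $p_i$, and let $J=\sum_{i\in Y}J_i$. Define functions $e_j$ by
$$K_w(z)=\prod_{i\in Y}\Big(\sqrt{q_i}+w\sqrt{p_i}\,\frac{p_i-z_i}{\sqrt{p_iq_i}}\Big)=\sum_je_j(z)\,w^j .$$
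Each $e_j$ has degree at most $j$. Under $Q_x$ the $e_j$ are orthogonal, with $E\,e_j^2=\Pr(J=j)$. Moreover,
$$\sqrt{Q_x(z)}\,K_w(z)=\prod_{z_i=0}(q_i+p_iw)\prod_{z_i=1}\sqrt{p_iq_i}\,(1-w).\tag{1}$$

The next proposition is Selberg's upper bound sieve [10] applied to the local model. For equal marginals and the all-majority tuple, it is Theorem 23 of [1].

**Proposition 4** *Let $W(x)=n-|Y(x)|+2\sum_{i\in Y(x)}J_i$. If $P$ is $k$-wise independent, then $F(x)\Pr(W(x)\le k)\le1$ for every $x$.*

Proof:

Let $\pi=\Pr(W(x)\le k)=\Pr(2J\le k')$. We may assume $\pi>0$, so that $k'\geq 0$. Put $K=\sum_{2j\le k'}e_j$. By (1), $\sqrt{Q_x(0)}K(0)=\pi$. Since $K^2$ has degree at most $k'$,
$$\pi=E_{Q_x}K^2=E_{P_x}K^2\ge P_x(0)K(0)^2=F(x)\pi^2 .\qquad\square$$

**Proposition 5** *If $\delta=k-k^*>0$, then*
$$\Delta_k\le8\exp\Big(-\frac{\delta^2}{150\lambda+10\delta}\Big).$$

Proof:

Proposition 4 gives $(F(x)-1)_+\le F(x)\Pr(W(x)>k)$. Hence $d(P,Q)\le\Pr(W>k)$, where $W=W(X)$ and $X$ is drawn from $P$.

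Write $W=\sum_iW_i$, where $W_i=2J_i$ if $i\in Y(X)$ and $W_i=1$ otherwise. The $W_i$ are $k$-wise independent, so the first $k$ moments of $W$ can be computed with $X$ drawn from $Q$. In that case the $W_i$ are independent and lie in $[0,2]$. Their means sum to $k^*$, and their variances sum to at most $5\lambda$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$E_Q\cosh(\theta(W-k^*))\le e^{5\lambda\theta^2}\qquad(0<\theta\le1/2).$$

Take $\theta=\delta/(30\lambda+2\delta)$, and let $m$ be the largest even integer not exceeding $\theta\delta/e$. Then $m\le k$, and
$$\Pr(W>k)\le\frac{E_Q(W-k^*)^m}{\delta^m}\le\frac{m!\,e^{5\lambda\theta^2}}{(\theta\delta)^m}\le\exp\Big(2-\frac{\theta\delta}{e}+\frac{\theta\delta}6\Big)\le8e^{-\theta\delta/5}.\qquad\square$$

## 5 Below the critical order

We now construct a model that behaves like a parity problem on tuples of cost well above $k$, and like $Q$ on tuples of cost below $k$. For equal marginals, the generating function used below is essentially that of the Meixner polynomials. We normalize Fourier transforms by $\psi(u)=\int\hat\psi(\theta)e^{\mathrm i\theta u}d\theta$.

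**Proposition 6** *There is an absolute constant $C$ with the following property. For all marginals, all $k<n$ and all $L>0$, some $k$-wise independent $P$ satisfies $0\le F\le2$ and*
$$d(P,Q)\ \ge\ \frac\beta2\,Q\big(c(X)\ge k+L\big)-\frac{C\lambda}{L^3}.$$

Proof:

First consider a variable outside $B$. None of its probabilities exceeds $1/2$, so they are the side lengths of a closed, possibly degenerate, plane polygon. Thus there is a complex function $\chi_i(X_i)$ with modulus 1 and mean 0. Put
$$\chi=\mathrm{Re}\Big(e^{\mathrm i\alpha}\prod_{i\notin B}\chi_i\Big).$$
The average of $E_Q|\chi|$ over $\alpha$ is $2/\pi$. For even marginals we may instead take $\chi_i=\pm1$ and $\alpha=0$. In either case we can arrange that $E_Q|\chi|\ge\beta$.

Next, for $i\in B$ define
$$\gamma_i(w;0)=\frac{p_i+q_iw}{q_i+p_iw},\qquad \gamma_i(w;a)=-1\quad(a\ne0),$$
and expand
$$G(w;x)=\prod_{i\in B}\gamma_i(w;x_i)=\sum_{j\ge0}G_j(x)\,w^j .$$
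The coefficients are real. The series converges absolutely on $|w|=1$ because $q_i>p_i$.

Each $\gamma_i(0;X_i)$ has mean $q_i(p_i/q_i)-p_i=0$. Hence $\chi G_j$ is the real part of a sum of products of $n$ one-variable functions, and in each product at least $n-j$ factors have mean zero. It follows that
$$E_Q[\chi G_j\,h]=0\quad\text{whenever } j<n-k \text{ and } h \text{ has degree at most } k.\tag{2}$$

We claim that, for all real $\theta$,
$$|\gamma_i(e^{\mathrm i\theta};0)-e^{\mathrm i(1-2p_i)\theta}|\le4p_i|\theta|^3 .\tag{3}$$
Drop the index $i$ and put $\zeta=qe^{-\mathrm ip\theta}+pe^{\mathrm iq\theta}$. Then $\gamma(e^{\mathrm i\theta};0)=e^{\mathrm i(1-2p)\theta}\,\bar\zeta/\zeta$, so the left side of (3) equals $2|\mathrm{Im}\,\zeta|/|\zeta|$. We have
$$|\mathrm{Im}\,\zeta|=|p\sin q\theta-q\sin p\theta|\le p|\theta|^3/6,\qquad|\zeta|\ge1-p|\theta| .$$
This proves (3) when $p|\theta|\le1/2$. Otherwise $|\theta|>1$ and the right side of (3) exceeds 2, so (3) is trivial.

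All factors of $G$ have modulus 1 on the unit circle. With $\mathrm{par}(x)=(-1)^{|B\setminus Y(x)|}$, inequality (3) therefore gives
$$\big|G(e^{\mathrm i\theta};x)-\mathrm{par}(x)\,e^{\mathrm i\theta(n-c(x))}\big|\le4\lambda|\theta|^3 .\tag{4}$$

Fix a smooth nondecreasing $\Psi$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let
$$\psi(u)=\Psi\Big(\frac{n-k-u}L\Big)-\Psi\Big(\frac{-u}L\Big).$$
This function is supported in $[-L,n-k]$, and its second term vanishes for $u\ge0$. Differentiating gives $|\theta\hat\psi(\theta)|\le2|\widehat{\Psi'}(L\theta)|$. Hence $\int|\theta|^3|\hat\psi|\,d\theta\le C_0/L^3$ for an absolute constant $C_0$. Define
$$R(x)=\sum_{j\geq 0}\psi(j)G_j(x)=\int\hat\psi(\theta)\,G(e^{\mathrm i\theta};x)\,d\theta .$$
By (4), for every $x$,
$$\Big|R(x)-\mathrm{par}(x)\,\Psi\Big(\frac{c(x)-k}L\Big)\Big|\le\varepsilon,\qquad\text{where }\varepsilon=\frac{4C_0\lambda}{L^3}.$$

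Finally, set $F=1+\chi R/(1+\varepsilon)$. Then $0\le F\le2$. By (2), $P=FQ$ has total mass 1 and is $k$-wise independent. Since $\chi$ and $R$ are independent under $Q$,
$$d(P,Q)=\frac{E_Q|\chi|\;E_Q|R|}{2(1+\varepsilon)}\ge\frac\beta2\Big(Q(c(X)\ge k+L)-2\varepsilon\Big).\qquad\square$$

Propositions 5 and 6 together locate the threshold without any assumption on the marginals.

**Theorem 7** *Consider any sequence of domains with $k^*\to\infty$.*

*(a) If $(k-k^*)/\sqrt{k^*}\to+\infty$, then $\Delta_k\to0$.*

*(b) If $(k-k^*)/\sqrt{k^*}\to-\infty$, then $\liminf\Delta_k\ge1/\pi$. For even marginals, $\liminf\Delta_k\ge1/2$.*

Proof:

Recall that $\sigma^2\le\lambda\le k^*/2$. Part (a) follows from Proposition 5. For (b), apply Proposition 6 with $L=(k^*-k)/2$ and use Chebyshev's inequality. □

## 6 At the critical order

Proposition 4 is not sharp when $k-k^*$ is of order $\sigma$. On a typical tuple it bounds $F$ only by a constant greater than 1, whether or not $k$ exceeds the cost. We show that $F$ is in fact close to 1 when $k$ exceeds the cost, and that it is almost never much larger than 2.

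### 6.1 The neighborhood of one tuple

Let $\xi$ be a standard normal variable, and let $H_j$ be its orthonormal Hermite polynomials. They satisfy
$$E[e^{\mathrm i\theta\xi}H_j(\xi)]=(\mathrm i\theta)^je^{-\theta^2/2}/\sqrt{j!}\ .\tag{5}$$
Write $\psi_j=E[\psi(\xi)H_j(\xi)]$. We use two classical results, in which "distribution" means a generalized function.

*Holmgren's theorem* [7, Theorem 8.6.5]. Let a distribution solve a homogeneous linear partial differential equation with real analytic coefficients. If it vanishes on one side of a $C^1$ hypersurface near a noncharacteristic point, then it vanishes near that point.

*Bernstein's inequality* [4, Chapter 11]. If $h$ is the Fourier transform of a distribution supported in $[-T,T]$, and $|h|\le M$ on the real line, then $|h^{(m)}|\le MT^m$ on the real line.

**Lemma 8** *Let $t$ be real and let $v_0,v_1,\ldots\in[-M,M]$. Suppose that $\sum_jv_j\varphi_j\psi_j=0$ for all smooth real $\varphi,\psi$ with compact support in $(-\infty,t/2)$. If $t>0$, then every $v_j$ is 0. If $t\le0$, then for every $l\ge1$,*
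$$\Big|\sum_{j=0}^l\binom ljv_j\Big|\le\frac{Mt^{2l}}{l!}.$$

Proof:

Let $\xi,\eta$ be independent standard normal variables, and define
$$\Lambda(f)=\sum_jv_j\,E[f(\xi,\eta)H_j(\xi)H_j(\eta)].$$
The operator $D_\xi=-\partial_\xi^2+\xi\partial_\xi$ is symmetric for the normal measure, and $D_\xi H_j=jH_j$. The Cauchy–Schwarz and Bessel inequalities give $|\Lambda(f)|\le2M\|(1+D_\xi)f\|_2$. So $\Lambda$ is a distribution on the plane. It also acts on smooth functions that are bounded together with their derivatives, and its values on them are limits of its values on compactly supported cutoffs.

We have $\Lambda((D_\xi-D_\eta)f)=0$ for every test function $f$. In the coordinates $a=\xi+\eta$ and $b=\xi-\eta$, this is an equation for $\Lambda$ with polynomial coefficients and principal part $-4\partial_a\partial_b$. By hypothesis and the density of tensor products, $\Lambda$ vanishes on the quadrant $\xi,\eta<t/2$. This quadrant is the set $a+|b|<t$.

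We show that $\Lambda$ vanishes on the whole half-plane $a<t$. Suppose its support contains a point with $a<a_1<t$. By symmetry in $\xi$ and $\eta$, we may assume that $b\ge0$ at this point. Let $S$ be the part of the support where $a\le a_1$ and $b\ge0$. On $S$ we have $b\ge t-a>0$. Hence the function $m=(a_1-a)e^{-b}$ is at most $be^{-b}$ on $S$, and the part of $S$ below any given value of $b$ is compact.

It follows that $m$ attains a positive maximum on $S$, at a point with $a<a_1$ and $b>0$. Near that point, $\Lambda$ vanishes on one side of the level curve of $m$. The curve is noncharacteristic because $\partial_am\cdot\partial_bm\ne0$. Holmgren's theorem then says that the point is outside the support, a contradiction.

Since $\Lambda$ is invariant under $(\xi,\eta)\mapsto(-\xi,-\eta)$, it also vanishes for $a>-t$. Thus the one-variable distribution $\rho\mapsto\Lambda(\rho(\xi+\eta))$ is supported in $\{a:t\le a\le-t\}$. By (5), its Fourier transform is, up to normalization,
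$$h(\theta)=e^{-\theta^2}\sum_jv_j\frac{(-\theta^2)^j}{j!}=\sum_l\frac{(-\theta^2)^l}{l!}\sum_{j=0}^l\binom ljv_j .$$
The first expression shows that $|h|\le M$ on the real line.

If $t>0$, the support is empty, so $h=0$ and every $v_j$ is 0. If $t\le0$, Bernstein's inequality gives $|h^{(2l)}(0)|\le Mt^{2l}$. The claim follows because $l!/(2l)!\le1/l!$. □

We apply the lemma to averages of $F-1$ over the tuples near $x$. In the local model at $x$, write $|z|=\sum_i z_i$ and define
$$s_x^2=\sum_{i\in Y(x)}p_iq_i,\qquad\omega(z)=\prod_{z_i=1}\frac{p_iq_i}{s_x^2},\qquad v_j(x)=j!\sum_{|z|=j}\omega(z)\,(F_x(z)-1).$$
Note that $v_0(x)=F(x)-1$ and $j!\sum_{|z|=j}\omega(z)\le1$.

**Proposition 9** *Consider a sequence of $k$-wise independent PDMs and tuples $x$ such that $s_x\to\infty$ and $(k-c(x))/s_x\to t\in\mathbb R$. Put $M=1/\Phi(t/2)$.*

*(a) For every $j$, $\limsup|v_j(x)|\le M$.*

*(b) If $t>0$, then $P(x)/Q(x)\to1$.*

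*(c) For every $l\ge1$, $\limsup\big|\sum_j\binom ljv_j(x)\big|\le Mt^{2l}/l!$.*

Proof:

Write $s=s_x$ and $\lambda'=\sum_{i\in Y(x)}p_i\geq s^2$. The local model is $k'$-wise independent, with $k'=2\lambda'+(t+o(1))s\to\infty$. By the central limit theorem, $(J-\lambda')/s$ converges in law to $\xi$.

Apply Proposition 4 to the local model at a tuple $z$ with $|z|=j$. It gives
$$F_x(z)\le1/\Pr(2J\le k'-j)=M+o(1),$$
uniformly in $z$ for fixed $j$. Since $M\ge1$, this proves (a). By passing to subsequences, we may assume that $v_j(x)\to v_j$ for every $j$. Parts (b) and (c) will follow once we verify the hypothesis of Lemma 8.

For smooth real $\psi$ with compact support in $(-\infty,t/2)$, define the smoothed sieve weight
$$K^\psi=\sum_j\psi\Big(\frac{j-\lambda'}s\Big)e_j=\int\hat\psi(\theta)\,e^{-\mathrm i\theta\lambda'/s}K_w\,d\theta,\qquad w=e^{\mathrm i\theta/s}.$$
Eventually its degree is at most $(k'-1)/2$. For two such functions we therefore have
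$$E_{Q_x}[(F_x-1)K^\varphi K^\psi]=0.\tag{6}$$

We first find the contribution to (6) of the tuples with $|z|=j$. By (1),
$$e^{-\mathrm i\theta\lambda'/s}\sqrt{\frac{Q_x(z)}{\omega(z)}}\,K_w(z)=\big(s(1-w)\big)^j\;E\exp\Big(\frac{\mathrm i\theta}s\Big(\sum_{z_i=0}J_i-\lambda'\Big)\Big).$$
The right side has modulus at most $|\theta|^j$. It tends to $(-\mathrm i\theta)^je^{-\theta^2/2}$ uniformly in $z$, because the sum differs from $J$ by at most $j$. By dominated convergence and (5),
$$\sqrt{Q_x(z)/\omega(z)}\;K^\psi(z)\to(-1)^j\sqrt{j!}\,\psi_j$$
uniformly over $|z|=j$. The contribution of these tuples therefore tends to $v_j\varphi_j\psi_j$.

We next bound the contribution of large $|z|$. When $|w|=1$,
$$|q_i+p_iw|^2+p_iq_i|1-w|^2=1.$$
So, by (1), $Q_x|K_w|^2$ is a product distribution whose $i$th bit has mean $p_iq_i|1-w|^2$. This gives $E_{Q_x}[\,|z|\,|K_w|^2]=s^2|1-w|^2\le\theta^2$. By Minkowski's inequality,
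$$E_{Q_x}[\,|z|\,(K^\psi)^2]\le C_\psi^2,\qquad C_\psi=\int|\theta\hat\psi(\theta)|\,d\theta .$$
The function $|z|(K^\psi)^2$ has degree at most $k'$, so the same bound holds under $P_x$. Now use $|F_x-1|\le F_x+1$ and the Cauchy–Schwarz inequality. The tuples with $|z|>m$ contribute at most $2C_\varphi C_\psi/m$ to (6) in absolute value.

Taking the limit in (6), and then letting $m\to\infty$, we obtain $\sum_jv_j\varphi_j\psi_j=0$. □

For the all-majority tuple of identically distributed bits, part (b) replaces the upper bound $1/\Phi(t/2)$ given by [1, Theorem 23] with the exact limit 1. The cost of that tuple, $2\lambda$, already appears as a critical value in [1, 5, 10].

### 6.2 Only parity survives

Call a sequence of domains *regular* if $\sigma\to\infty$ and $\lambda=O(\sigma^2)$. This holds whenever $\lambda\to\infty$ and the $p_i$ are bounded away from $1/2$. In a regular sequence, $(c(X)-k^*)/\sigma$ is asymptotically standard normal under $Q$.

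Draw $X$ from $Q$. Choose $i\in Y(X)$ with probability proportional to $p_iq_i$, and redraw $X_i$ from $\mu_i$ conditioned on being nonzero. Call the resulting tuple $X'$, with $X'=X$ if $Y(X)$ is empty. In a parity problem, changing one variable reverses the sign of $F-1$. The next theorem shows that every model in the critical window has this property.

**Theorem 10** *Consider a regular sequence of domains, with $k=k^*+O(\sigma)$ and any $k$-wise independent PDMs $P$. Then $F(X)+F(X')\to2$ in probability.*

Proof:

Norms and inner products are those of $L^2(Q)$. Let $\tau^2=\sum_{i\in B}p_iq_i^2$. Then $\lambda/4\le\tau^2\le\lambda$, so $\tau$ and $\sigma$ have the same order. Write $x^{i\leftarrow a}$ for $x$ with its $i$th value replaced by $a$. Define $U=\tau^{-2}\sum_{i\in B}u_i$, where
$$u_ih(x)=1_{\{x_i=0\}}\,q_i\sum_{a\ne0}\mu_i(a)\,h(x^{i\leftarrow a}).$$
The adjoint of $u_i$ is given by $u_i^*h(x)=1_{\{x_i\ne0\}}\,q_i^2\,h(x^{i\leftarrow0})$. We have
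$$Uh(x)=(s_x^2/\tau^2)\,E[h(X')\,|\,X=x],\qquad s_x^2/\tau^2\le2.$$
Both $U1=s_x^2/\tau^2$ and $U^*1$ are sums of one-variable functions, with mean 1 and variance at most $\tau^{-2}$. Operators acting on different variables commute, and $\|u_i\|^2=p_iq_i^3$. Hence, as quadratic forms,
$$UU^*-U^*U=\tau^{-4}\sum_i(u_iu_i^*-u_i^*u_i)\le\tau^{-2}I.\tag{7}$$

Fix $T>0$, and put
$$\mathcal T=\{x:\ |c(x)-k^*|\le T\sigma,\ \ s_x^2\ge\tau^2/2\},\qquad g=(F-1)1_{\mathcal T},\qquad V=I+U.$$
Eventually $k\ge2$, so Chebyshev's inequality applies under both $P$ and $Q$. It gives
$$P(\mathcal T^c),\ Q(\mathcal T^c)\le T^{-2}+o(1).\tag{8}$$

On $\mathcal T$, the ratio $|k-c(x)|/s_x$ is bounded by a constant $t_0$. Parts (a) and (c) of Proposition 9 hold uniformly on $\mathcal T$, with $t_0$ in place of $t$ and $M_0=1/\Phi(-t_0/2)$ in place of $M$. To see this, choose a worst tuple in each domain and pass to a subsequence on which the ratio converges. In particular, $g$ is uniformly bounded, and so is $V^lg$ for each fixed $l$.

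Changing at most $l$ majority values alters $c(x)$ and $s_x^2$ by at most $l$. By the normal limit of $c(X)$ and the concentration of $s_X^2$, such changes do not affect membership in $\mathcal T$, except for $x$ in a set of $Q$-probability $o(1)$. Outside that set,
$$V^lg(x)=1_{\mathcal T}(x)\sum_j\binom lj\Big(\frac{s_x}\tau\Big)^{2j}v_j(x).$$
Since $s_X/\tau\to1$ in probability, Proposition 9 gives
$$\limsup\|V^lg\|\le M_0\,t_0^{2l}/l!\,.\tag{9}$$

By (7),
$$\|V^lg\|^4=\langle V^*V^lg,V^{l-1}g\rangle^2\le\big(\|V^{l+1}g\|^2+\tau^{-2}\|V^lg\|^2\big)\,\|V^{l-1}g\|^2 .$$
Take any subsequence on which $\|V^lg\|\to a_l$ for every $l\ge0$. Then $a_l^2\le a_{l-1}a_{l+1}$. If $a_1>0$, it follows that $a_0>0$ and $a_l\ge a_0(a_1/a_0)^l$ for all $l$. This contradicts (9). Hence $\|Vg\|\to0$.

Let $\nu$ be the law of $(X,X')$ weighted by $U1(X)$. Its marginals have densities $U1$ and $U^*1$ with respect to $Q$. Therefore
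$$\int(g(x)+g(x'))^2\,d\nu=\langle g^2,U1+U^*1\rangle+2\langle g,Ug\rangle=2\langle g,Vg\rangle+o(1)\to0 .$$
By (8), the pairs with $x\notin\mathcal T$ or $x'\notin\mathcal T$ have $\nu$-measure at most $2T^{-2}+o(1)$. On all other pairs, $g(x)+g(x')=F(x)+F(x')-2$. Since $U1\to1$ in norm, $\nu$ differs from the law of $(X,X')$ by $o(1)$ in total variation. As $T$ is arbitrary, the theorem follows. □

### 6.3 The shape of the transition

**Theorem 11** *Consider a regular sequence of domains with $(k-k^*)/\sigma\to t\in\mathbb R$. If the marginals are even, then*
$$\Delta_k\ \longrightarrow\ \tfrac12\,\Phi(-t).$$
*For arbitrary marginals, every limit point of $\Delta_k$ lies between $\frac1\pi\Phi(-t)$ and $\frac12\Phi(-t)$.*

Proof:

For the lower bounds, apply Proposition 6 with $L=\sigma^{5/6}$. Then $\lambda/L^3\to0$ and $Q(c(X)\ge k+L)\to\Phi(-t)$.

For the upper bound, let $P$ attain $\Delta_k$, and define $\mathcal T$ and $g$ as in the preceding proof. By (8),
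$$2\Delta_k\le E_Q|g|+2T^{-2}+o(1).$$
Since $F\ge0$, Theorem 10 shows that $(|F(X)-1|-1)_+\to0$ in probability. As $g$ is bounded, $E_Q(|g|-1)_+\to0$.

Fix $\varepsilon>0$. On the part of $\mathcal T$ where $c(x)\le k-\varepsilon\sigma$, the ratio $(k-c(x))/s_x$ is at least $\varepsilon\sigma/\sqrt\lambda$, which is bounded away from 0. By Proposition 9(b), $g\to0$ uniformly there. Thus
$$\limsup E_Q|g|\le\lim Q(c(X)>k-\varepsilon\sigma)=\Phi(\varepsilon-t).$$
Now let $\varepsilon\to0$ and $T\to\infty$. □

In particular, for $n$ binary variables with a fixed common $p<1/2$, the hidden dependence tends to $\frac12\Phi(-t)$ at
$$k=p(3-2p)\,n+t\,(1-2p)\sqrt{p(1-p)\,n}+O(1).$$

## 7 Two consequences

Further below the critical order, several copies of the construction can be combined. We use the simplex code, as is standard for unbiased bits (see [3]).

**Corollary 12** *Let the marginals be even, let $k^*\to\infty$, and fix $m\ge1$. If $\limsup k/k^*<2^{m-1}/(2^m-1)$, then $\liminf\Delta_k\ge1-2^{-m}$. In particular, $\Delta_k\to1$ if $k\le k^*/2$.*

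Proof:

Split the variables into blocks indexed by the nonzero vectors $b\in\mathbb F_2^m$, with critical orders $k_b^*=k^*/(2^m-1)+O(1)$. Fix a small $\varepsilon>0$. Apply Proposition 6 in each block, with order $k_b=\lfloor(1-\varepsilon)k_b^*\rfloor$ and $L=\varepsilon k_b^*/2$. This gives functions $f_b=F_b-1$ with $|f_b|\le1$, $E_Qf_b=0$ and $E_Q|f_b|\to1$. Put
$$F=\sum_{u\in\mathbb F_2^m}\ \prod_{b:\,u\cdot b=1}f_b .$$
This expression is affine in each $f_b$. When all $f_b=\pm1$, it is the sum of a character of $\mathbb F_2^m$, and so equals 0 or $2^m$. Hence $F\ge0$.

Each term with $u\ne0$ involves $2^{m-1}$ blocks. If $\varepsilon$ is small enough, then eventually every set of $k$ variables meets one of these blocks in at most $k_b$ variables. Thus $FQ$ is a $k$-wise independent PDM.

The $f_b$ converge in law to independent fair signs. So $F$ converges in law to a variable with mean 1 and values 0 and $2^m$, and $d(FQ,Q)\to1-2^{-m}$. □

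The upper bound extends from the empty graph to Bayesian networks in which each variable usually takes a value determined by its parents.

**Corollary 13** *Let $R$ be the distribution of a Bayesian network in which each variable has fewer than $r$ parents. Suppose that, for each configuration of its parents, $X_i$ has a value of conditional probability at least $1-p_i$, where $0<p_i<1/2$. Let $\lambda=\sum_ip_i$, and suppose that $\delta=k-\sum_ip_i(3-2p_i)>0$. If $P$ agrees with $R$ on every set of at most $rk$ variables, then $d(P,R)$ satisfies the bound of Proposition 5.*

Proof:

Represent $R$ by making each $X_i$ a function of its parents and an independent noise variable $Z_i$. With probability $1-p_i$, let $Z_i=0$, which selects the likely value. Otherwise let $Z_i$ be a table that assigns to each parent configuration a value drawn from the residual distribution.

Under $R$, the $Z_i$ are independent given $X$, and the conditional law of $Z_i$ depends only on $X_i$ and its parents. Now draw $X$ from $P$, and draw the $Z_i$ from these same conditional laws. The joint law of any $k$ of the $Z_i$ is determined by the marginal of $P$ on at most $rk$ variables. Hence $Z$ is $k$-wise independent.

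In both experiments, $X$ is the same function of $Z$. So $d(P,R)$ is at most the distance between the two laws of $Z$, to which Proposition 5 applies. □

## 8 Remarks

We have determined the order at which a multi-link search that has found nothing can stop with a nearly correct model. This order depends only on the largest probability of each variable. It is $n$ when no variable has a majority value, and about $3\lambda$ for rare events, however many variables there are. Although PI models are far more varied than parity problems [12], Theorem 10 shows that parity is the only mechanism left at the critical order.

The results concern exact independence, as do the definitions of PI models. They are not sample complexity guarantees. For example, take identically distributed bits with $p<1/2$ and condition $Q$ on even parity. This moves $Q$ by about $1/2$, but changes each marginal on $k$ variables by only $O((1-2p)^{n-k})$.

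Two questions remain open. We have not determined the constant in Theorem 11 for marginals that are not even. We have also not determined $\Delta_k$ when $k/k^*$ tends to a limit strictly between $1/2$ and 1, where Corollary 12 gives only a lower bound.
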